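# Discretization Is Unavoidable in Semidefinite Formulations of Submodular Minimization and Non-convex Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite formulations of continuous submodular minimization, with or without ordering constraints. Discretization gives linear programs of size polynomial in $1/\varepsilon$ at accuracy $\varepsilon$, and direct formulations have been sought for polynomial costs. We prove that every semidefinite formulation needs size $\varepsilon^{-\gamma}$, for an absolute constant $\gamma>0$. This holds for submodular polynomials of degree eight in a *fixed* number of variables, although these can be minimized in time polynomial in $\log(1/\varepsilon)$. With isotonic constraints and $O(\log^2(1/\varepsilon))$ variables, it also holds for separable cubic losses and for submodular quadratic functions. In all three cases, the optimal size is $\varepsilon^{-\Theta(1)}$.

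## 1 Introduction

Submodularity is one of the few structures under which non-convex functions can be minimized globally. Bach [1, 2] showed that it is compatible with ordering constraints, which makes isotonic regression with non-convex losses tractable. The problem is

$$\min_{x\in\mathcal X_E}H(x),\qquad \mathcal X_E=\{x\in[0,1]^n:\ x_i\geqslant x_j\ \text{ for all }(i,j)\in E\},\tag{1}$$

where $E$ is the edge set of a directed acyclic graph and $H$ is submodular, that is, $\partial_{ij}H\leqslant0$ on $[0,1]^n$ for $i\ne j$. It is equivalent to a convex problem over $n$ measures on $[0,1]$, which is solved on a grid at a cost polynomial in $1/\varepsilon$.

When $H$ is a polynomial, one may hope to replace the grid by a few semidefinite constraints on moments. Such a relaxation is proposed for quadratic costs in [1], which concludes by suggesting that a direct convex formulation should exist. For quadratic costs and $E=\varnothing$, Burer, Natarajan and Willemsen [3] give a relaxation which is tight for $n\leqslant3$ but not for $n=4$. The closest result to ours is due to Zhang and Wang [4]: adding $m$ linear cuts to the standard relaxation leaves a gap $\Omega(1/m^2)$ for $n=4$. Their bound allows neither new variables nor new semidefinite constraints. New variables can reduce the size exponentially, as they do for polyhedral approximations of the disc [5].

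For arbitrary formulations, two kinds of lower bounds are known. Scheiderer [6] proved that some convex semialgebraic sets have no *exact* semidefinite representation, which leaves room for approximations of size $\log(1/\varepsilon)$. Lee, Raghavendra and Steurer [7] proved size bounds for Boolean problems of *growing* dimension, and these have recently been made exponential [8, 9]. Our main result is a quantitative bound in fixed dimension, inside the tractable class of submodular functions.

Our contributions are as follows.

- In Section 3, we show that any semidefinite formulation for submodular polynomials of degree eight, in a fixed number of variables, has size at least $\varepsilon^{-\gamma}$, whatever the graph $E$. The main tool is an averaging argument that makes an arbitrary formulation smooth.
- In Section 4, we obtain the same bound for the two special cases studied in [1], separable losses and quadratic costs, with $O(\log^2(1/\varepsilon))$ variables. In particular, quadratic problems with isotonic constraints have no semidefinite formulation of size polynomial in $n$ and $\log(1/\varepsilon)$. Only this section relies on [9].

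## 2 Semidefinite Formulations in Continuous Domains

We write $\|H\|_1$ for the sum of the absolute values of the coefficients of a polynomial, $|y|$ for the $\ell_\infty$-norm of a vector, and $\|X\|$ for the operator norm of a matrix. The constant $C$ may change from line to line.

**Definition.** Let $\mathcal H$ be a cone of polynomials. A *formulation of size $r$ and accuracy $\varepsilon$* for $\mathcal H$ on $\mathcal X_E$ consists of:

- a set $\mathcal K=\{v: M(v)\succcurlyeq0\}$, where $M$ is an affine map into symmetric matrices of order $r$;
- a point $v_x\in\mathcal K$ for each $x\in\mathcal X_E$;
- an affine function $\ell_H$ for each $H\in\mathcal H$ with $\|H\|_1\leqslant1$.

These must satisfy, for all such $x$ and $H$,

$$|\ell_H(v_x)-H(x)|\leqslant\varepsilon,\qquad \inf_{\mathcal K}\ell_H\geqslant\min_{\mathcal X_E}H-\varepsilon .$$

This is the usual model [7], with an additional tolerance in the first condition. The number of variables and the coefficients are unrestricted, and the maps $x\mapsto v_x$ and $H\mapsto\ell_H$ are arbitrary. Linear programs correspond to diagonal $M$.

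**Examples.** The definition covers the relaxations of [1, 3, 4] and all moment hierarchies. It also covers the grid formulation of [1, 2], as we now recall.

Round $x$ to $\hat x_i=\lfloor kx_i+U\rfloor/k$, with a single $U$ uniform on $[0,1)$. This preserves order and means. For bounded degree, Taylor's formula thus gives $|\mathbb EH(\hat x)-H(x)|\leqslant C\|H\|_1/k^2$, and $k=O(\varepsilon^{-1/2})$ suffices.

- For fixed $n$, distributions on feasible grid points give a formulation of size $O(\varepsilon^{-n/2})$.
- For separable $H$, only the variables $\rho_{ia}=\mathbb P(\hat x_i\geqslant a/k)$ are needed. They lie in $[0,1]$, decrease with $a$, and satisfy $\rho_{ia}\geqslant\rho_{ja}$ for $(i,j)\in E$. The size is $O((n+|E|)\varepsilon^{-1/2})$.
- For submodular quadratic $H$, we add variables $\pi_{ia,jb}\leqslant\min\{\rho_{ia},\rho_{jb}\}$ for the joint probabilities. The size is $O(n^2/\varepsilon)$.

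In the last two cases, thresholding $\rho$ at a common random level shows that $\inf\ell_H\geqslant\min H$.

**Factorization.** We use formulations only through the following standard fact [10].

**Proposition 1.** *Given a formulation of size $r$ and accuracy $\varepsilon$, there are matrices $A(x)\succcurlyeq0$ of order $r+1$ with the following property. If $\delta\geqslant0$ and $H\in\mathcal H$ satisfies $H\geqslant-\delta$ on $\mathcal X_E$, then there is $B\succcurlyeq0$ such that*

$$\forall x\in\mathcal X_E,\qquad |\operatorname{tr}A(x)B-H(x)|\leqslant\delta+2\varepsilon\|H\|_1 .$$

**Proof.** By scaling, assume $\|H\|_1=1$. The function $\ell_H+\delta+\varepsilon$ is non-negative on $\mathcal K$. Restrict $v$ to the affine hull of $\mathcal K$, and $M(v)$ to the range of a feasible matrix of maximal rank. The program is then strictly feasible. By duality, this function equals $\operatorname{tr}M(v)B_0+\lambda$ on $\mathcal K$, with $B_0\succcurlyeq0$ and $\lambda\geqslant0$. Take $A(x)=\operatorname{Diag}(M(v_x),1)$ and $B=\operatorname{Diag}(B_0,\lambda)$. ∎

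## 3 Submodular Polynomials in Fixed Dimension

This section proves our main result.

**Theorem 1.** *There are absolute constants $n_0$ and $\gamma,\varepsilon_0>0$ with the following property. For all $n\geqslant n_0$, all acyclic graphs $E$ (possibly empty) and all $0<\varepsilon\leqslant\varepsilon_0$, every formulation of accuracy $\varepsilon$ for submodular polynomials of degree at most eight on $\mathcal X_E$ has size at least $\varepsilon^{-\gamma}$.*

Scheiderer's argument [6] expands a factorization at a point where it is smooth, and deduces that a given form is a sum of squares. This does not give a size bound, because a small formulation may oscillate at exponentially small scales.

We therefore use costs $F(y-a-tb)$, which are constant along all lines of slope $b$. Averaging the matrices $A$ along these lines preserves the factorization. Since $A$ does not depend on $b$, averaging with a random slope removes the oscillations.

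### 3.1 A submodular form which is not a sum of squares

The form $F$ that we need is convex. Convex forms that are not sums of squares were found by Blekherman [11]. We also need a sign pattern on the Hessian, and obtain it from the known gap of sum-of-squares bounds on random tensors [12].

**Proposition 2.** *There are $m$, $\omega>0$, and a non-negative form $F$ of degree eight on $\mathbb R^m$ which is not a sum of squares, such that $(t,y)\mapsto F(y-a-tb)$ is submodular on $\mathbb R^{1+m}$ for all $a$ and all $b$ with $|b-\mathbf 1|\leqslant\omega$.*

**Proof.** We first build a translation-invariant form in $n=16\mu$ variables, for a large integer $\mu$. Constants in this proof do not depend on $\mu$. For a vector of any length, let $V(x)=\sum_i(x_i-\bar x)^2$, where $\bar x$ is the mean.

*A strictly submodular form.* In three variables, let $h=\sum_{i<j}(x_i-x_j)^8-\kappa V^4$. Then

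$$-\partial_{12}h=56(x_1-x_2)^6+\kappa\Big[48V^2(x_1-\bar x)(x_2-\bar x)-\tfrac83V^3\Big].$$

When $x_1=x_2$, we have $(x_1-\bar x)^2=V/6$, so the bracket equals $\frac{16}3V^3$. By compactness of $\{\bar x=0,V=1\}$ and by symmetry, a small $\kappa>0$ gives $-\partial_{ij}h\geqslant c_1V^3$ for all $i\neq j$, with $c_1>0$.

In $n$ variables, let $F_0=\sum_{i<j<l}h(x_i,x_j,x_l)$. The value of $V$ on a triple is at least half of any squared difference in that triple. Hence, for $i\ne j$ and some $c_2>0$,

$$-\partial_{ij}F_0\geqslant c_2\sum_l(x_l-x_i)^6\geqslant c_2n^{-2}V(x)^3 .$$

*A random perturbation.* Group the variables in pairs, and arrange the $8\mu$ differences within pairs as eight vectors $\zeta^1,\dots,\zeta^8\in\mathbb R^\mu$. Their squared Euclidean norms sum to at most $2V(x)$. For $I\in\{1,\dots,\mu\}^8$, write $\zeta_I=\zeta^1_{I_1}\cdots\zeta^8_{I_8}$. Let $p=\sum_I\sigma_I\zeta_I$, with independent uniform signs $\sigma_I$.

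Hoeffding's inequality and a union bound over $\frac1{16}$-nets of the unit spheres show that some choice of signs has two properties:

- $|p|\leqslant C\sqrt\mu$ whenever all $\zeta^l$ have unit Euclidean norm.
- For each $J\subset\{1,\dots,8\}$ of size four, the $\mu^4\times\mu^4$ matrix $\Sigma_J=(\sigma_I)_{I_J,I_{J^c}}$ has norm at most $C\mu^2$.

The first property gives $|\partial_{ij}p|\leqslant C\sqrt\mu\,V^3$. For a small constant $c_3>0$, the form $F_1=F_0-c_3\mu^{-5/2}p$ thus satisfies

$$-\partial_{ij}F_1\geqslant\tfrac12c_2n^{-2}V^3\qquad(i\ne j).\tag{2}$$

*It is not a sum of squares.* Set the second variable of each pair to zero, so that the remaining variables are the $\zeta^l_i$. For a polynomial $f$ in these variables, define

$$L(f)=\mathbb Ef+c_4\mu^{-2}\sum_I\sigma_I\,f_I ,$$

where the expectation is over uniform signs $\zeta^l_i$, and $f_I$ is the coefficient of $\zeta_I$.

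For a quartic form $g$, let $g^J$ be the vector of its coefficients on the monomials having one variable from each block in $J$. These are distinct Fourier coefficients of $g$ on the hypercube, so $\sum_J\|g^J\|_2^2\leqslant\mathbb Eg^2$. Therefore

$$\Big|\sum_I\sigma_I(g^2)_I\Big|=\Big|\sum_J\langle g^J,\Sigma_Jg^{J^c}\rangle\Big|\leqslant C\mu^2\,\mathbb Eg^2 .$$

For a small constant $c_4>0$, we get $L(g^2)\geqslant0$ for all quartic forms $g$.

Each monomial of $F_0$ involves at most three variables, so $L(F_0)=\mathbb EF_0\leqslant C\mu^3$. Also $L(p)=c_4\mu^6$. Hence $L(F_1)\leqslant C\mu^3-c_3c_4\mu^{7/2}$. We fix $\mu$ large enough for this to be negative.

*Conclusion.* Index the variables by $0,\dots,m$, and let $F(z)=F_1(0,z)$. Since $F_1(x)=F(x_1-x_0,\dots,x_m-x_0)$, the form $F$ is not a sum of squares. By translation invariance and Eq. (2), its Hessian has non-positive off-diagonal entries and row sums at least $c_5|z|^6$, with $c_5>0$.

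The Hessian is thus diagonally dominant, so $F$ is convex and non-negative. For $b$ close enough to $\mathbf 1$, we also have $\sum_jb_j\partial_{ij}F\geqslant0$. This is the required sign for the cross derivative in $t$ and $y_i$. ∎

### 3.2 Smoothness from averaging along lines

For a polynomial $F$ on $\mathbb R^m$ and a large $T$, we consider positive semidefinite matrices of order $r$ such that

$$\big|\operatorname{tr}A(t,y)B(a,b)-F(y-a-tb)\big|\leqslant 1/T\tag{3}$$

for all $t\in[0,T]$, $|y|\leqslant T$, $|a|\leqslant T$ and $|b|\leqslant1$. No regularity is assumed. We show that $A$ can locally be replaced by a polynomial.

**Proposition 3.** *Fix a non-zero polynomial $F$ on $\mathbb R^m$ and an integer $K\geqslant2$. There are constants $q$ and $C$ such that the following holds for all small $s>0$. Suppose that Eq. (3) holds with $T=s^{-q}$ and $r\leqslant s^{-1/4}$. Then there are a cube $Q'$ of side $s^2$, a symmetric matrix polynomial $P$ of order at most $r$ and degree less than $K$, and matrices $B_a\succcurlyeq0$, such that for all $y,a\in Q'$,*

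$$0\prec P(y)\preccurlyeq CI,\qquad\operatorname{tr}B_a\leqslant r,\qquad|\operatorname{tr}P(y)B_a-F(y-a)|\leqslant Cs^{K-1}.$$

**Proof.** Set

$$\tau=s^{K+1},\qquad k=2(m+2)(K+1),\qquad T=\tau^{-k-1}.$$

Constants depend only on $F$ and $K$. By rounding their arguments to fine grids, we may assume that $A$ and $B$ are piecewise constant with finitely many values, and that the error in Eq. (3) is at most $\tau$. All functions below are then measurable. Put $A(t,y)=0$ for $|y|>T$.

Fix a smooth probability density $\varphi$ supported in $[-1,1]^m$. Let $S$ be convolution in $y$ with $s^{-m}\varphi(\cdot/s)$, and let $D=\mathrm{Id}-S$.

*Step 1: one averaging step.* We use a form of the velocity averaging lemma [13]. Let $\Psi(u,y)$ be square-integrable on $[0,1]\times\mathbb R^m$, with values in a Euclidean space. Let $\beta$ be uniform on $[-1,1]^m$, and let $\Psi_\beta(y)=\int_0^1\Psi(u,y+u\beta)\,du$. We claim that

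$$\mathbb E\|D\Psi_\beta\|_{L^2}^2\leqslant Cs\,\|\Psi\|_{L^2}^2.\tag{4}$$

Indeed, the Fourier transform in $y$ is $\hat\Psi_\beta(\xi)=\int_0^1e^{iu\beta^\top\xi}\hat\Psi(u,\xi)\,du$. The variable $\beta^\top\xi$ has density at most $1/(2|\xi|)$. Plancherel's identity in $u$ therefore gives

$$\mathbb E\|\hat\Psi_\beta(\xi)\|_2^2\leqslant\frac{\pi}{|\xi|}\int_0^1\|\hat\Psi(u,\xi)\|_2^2\,du .$$

The Fourier multiplier of $D$ has squared modulus at most $C\min\{1,s|\xi|\}^2\leqslant Cs|\xi|$. Integrating over $\xi$ proves Eq. (4).

*Step 2: averaging at $k$ scales.* Draw $\beta_1,\dots,\beta_k$ independently and uniformly from $[-1,1]^m$. Let $b_j=\sum_{i\leqslant j}\tau^i\beta_i$, with $b_0=0$. Define $A_0=A$ and

$$A_j(t,y)=\int_0^1A_{j-1}\big(t+u\tau^{-j},\ y+u\tau^{-j}b_j\big)\,du,\qquad 0\leqslant t\leqslant T-\sum_{i=1}^j\tau^{-i}.$$

Then $\Phi(y)=A_k(0,y)$ is an average of matrices $A(t',y')$, where $t'=\sum_ju_j\tau^{-j}$ and

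$$y'-t'b_k=y+\sum_ju_j\tau^{-j}(b_j-b_k)=y+O(\tau).$$

These points lie in the range of Eq. (3) when $|y|\leqslant T/2$. Thus, for $y$ and $a$ in a common unit cube inside $[-T/2,T/2]^m$,

$$|\operatorname{tr}\Phi(y)B(a,b_k)-F(y-a)|\leqslant C\tau.\tag{5}$$

*Step 3: local seminorms.* To iterate Eq. (4), we measure a matrix only against the lines passing near the current point. For a set $\mathcal L$ of pairs $(a,b)$ in the range of Eq. (3), define

$$\|X\|_{\mathcal L}=\max\big\{\|B^{1/2}XB^{1/2}\|:\ B\in\operatorname{conv}B(\mathcal L)\big\},$$

with value zero if $\mathcal L$ is empty. This seminorm increases with $\mathcal L$. With $R_j=6(k-j)+1$, let

$$\mathcal L_j(t,y)=\big\{(a,b):\ |b-b_j|\leqslant2\tau^{j+1},\ \ |a+tb-y|\leqslant R_j\big\},$$

$$e_j=\sup_t\ \mathbb E\int_{\mathbb R^m}\|D^jA_j(t,y)\|^2_{\mathcal L_j(t,y)}\,dy .$$

For positive semidefinite matrices, $\|B^{1/2}AB^{1/2}\|\leqslant\operatorname{tr}AB$. Eq. (3) therefore gives $e_0\leqslant CT^m$. We now show that

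$$e_j\leqslant Csr^2e_{j-1}.\tag{6}$$

Fix $t$, the vectors $\beta_1,\dots,\beta_{j-1}$, and a unit cube $Q$ with center $y_0$. The set

$$\mathcal M=\big\{(a,b):\ |b-b_{j-1}|\leqslant2\tau^j,\ \ |a+tb-y_0|\leqslant R_j+1\big\}$$

does not depend on $\beta_j$. The triangle inequality gives two inclusions:

$$\mathcal L_j(t,y)\subset\mathcal M\quad\text{for } y\in Q,$$

$$\mathcal M\subset\mathcal L_{j-1}\big(t+u\tau^{-j},\,y+u\tau^{-j}b_{j-1}\big)\quad\text{for } u\in[0,1],\ |y-y_0|\leqslant3.$$

For the second one, the distance to be bounded is at most $(R_j+1)+3+2=R_{j-1}$.

Let $\Psi(u,y)=D^{j-1}A_{j-1}(t+u\tau^{-j},y+u\tau^{-j}b_{j-1})$ for $|y-y_0|\leqslant3$, and let $\Psi=0$ elsewhere. Since $\tau^{-j}b_j=\tau^{-j}b_{j-1}+\beta_j$ and $D$ commutes with translations, we have $D^jA_j(t,\cdot)=D\Psi_{\beta_j}$ on $Q$.

The space of symmetric matrices has dimension at most $r^2$. By John's theorem, $\|\cdot\|_{\mathcal M}$ is within a factor $r$ of a Euclidean seminorm. The first inclusion and Eq. (4) then give

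$$\mathbb E_{\beta_j}\int_Q\|D^jA_j(t,y)\|^2_{\mathcal L_j(t,y)}\,dy\leqslant Csr^2\int_0^1\!\int_{|y-y_0|\leqslant3}\|\Psi(u,y)\|^2_{\mathcal M}\,dy\,du .$$

Apply the second inclusion on the right, and sum over a tiling of $\mathbb R^m$ by unit cubes. Each point is counted at most $7^m$ times. Taking the remaining expectation proves Eq. (6).

*Step 4: normalization.* Since $sr^2\leqslant s^{1/2}$, we get $e_k\leqslant Cs^{k/2}T^m=C\tau^{m+2}T^m$. We can thus fix $\beta_1,\dots,\beta_k$ and a unit cube $Q\subset[-T/2,T/2]^m$ such that

$$\int_Q\|D^k\Phi(y)\|_{\mathcal L}^2\,dy\leqslant C\tau^{m+2},\qquad\mathcal L=\{(a,b_k):a\in Q\}.$$

Here we used $\mathcal L\subset\mathcal L_k(0,y)$ for $y\in Q$.

We now rescale the factorization, in the spirit of [14]. Compress all matrices to the span of the ranges of the matrices in $B(\mathcal L)$, which is non-zero by Eq. (5). Let $B_*$ maximize the determinant over $\operatorname{conv}B(\mathcal L)$. Replace $\Phi$ by $B_*^{1/2}\Phi B_*^{1/2}$, and set $B_a=B_*^{-1/2}B(a,b_k)B_*^{-1/2}$.

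The traces in Eq. (5) are unchanged. The optimality condition for $B_*$ gives $\operatorname{tr}B_a\leqslant r$. The identity matrix is a convex combination of the $B_a$, so Eq. (5) gives $0\preccurlyeq\Phi\preccurlyeq CI$ on $Q$. Finally,

$$\int_Q\|D^k\Phi(y)\|^2\,dy\leqslant C\tau^{m+2}.\tag{7}$$

*Step 5: polynomial approximation.* The function $\tilde\Phi=\Phi-D^k\Phi$ is a fixed linear combination of $S\Phi,\dots,S^k\Phi$. At points of $Q$ farther than $ks$ from its boundary, its derivatives of order $l\leqslant K$ thus have norm at most $Cs^{-l}$.

Let $Q'$ be the cube of side $s^2$ with the same center as $Q$. Let $P_0$ be the Taylor polynomial of $\tilde\Phi$ of degree $K-1$ at this center. Then $\|\tilde\Phi-P_0\|\leqslant Cs^K$ on $Q'$.

By Eq. (7), each $y\in Q'$ is within distance $\tau$ of a point $y'$ with $\|D^k\Phi(y')\|\leqslant C\tau$. Hence

$$\|P_0(y)-\Phi(y')\|\leqslant C(s^K+\tau/s+\tau)\leqslant Cs^K.$$

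For a large constant $C'$, the polynomial $P=P_0+C's^KI$ is therefore positive definite and bounded on $Q'$. By Eq. (5), its error in the trace identity is at most $Crs^K\leqslant Cs^{K-1}$. ∎

### 3.3 From smoothness to sums of squares

We can now make Scheiderer's local argument quantitative.

**Proposition 4.** *Let $F$ be a form of degree eight which is not a sum of squares. There is $\gamma'>0$ such that, for all large $T$, Eq. (3) implies $r\geqslant T^{\gamma'}$.*

**Proof.** Take $K=600$ in Proposition 3. Suppose that Eq. (3) holds with $T=s^{-q}$ and $r\leqslant s^{-1/4}$ for arbitrarily small $s$. Rescale $Q'$ to $[0,1]^m$, and multiply each $B_a$ by $s^{-16}$. By homogeneity, for all $y,a\in[0,1]^m$,

$$\operatorname{tr}B_a\leqslant rs^{-16},\qquad|\operatorname{tr}P(y)B_a-F(y-a)|\leqslant C\eta,\qquad\eta=s^{583}.\tag{8}$$

*A point where $P$ has a regular square root.* Write the Cholesky factorization $P=GG^\top$. For $i\geqslant j$,

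$$G_{ij}=p_{ij}\,(p_{jj}\,p_{j-1,j-1})^{-1/2}.$$

Here $p_{00}=1$, and $p_{ij}$ is the minor of $P$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Its degree is at most $Kr$.

A non-zero univariate polynomial $p$ of degree at most $\Delta$, with complex roots $z_l$, satisfies $p'/p=\sum_l(z-z_l)^{-1}$. So the real set where $|p'|>R|p|$ has measure at most $2\Delta^2/R$.

Apply this on all axis-parallel lines, to the $p_{ij}$ and to their derivatives of order at most seven. There are $O(r^2)$ such polynomials, so the exceptional subset of $[0,1]^m$ has measure $O(r^4/R)$. With $R=C'/s$ and $C'$ large, some interior point $a$ is not exceptional. At this point,

$$|\partial^\alpha p_{ij}(a)|\leqslant R^{l}|p_{ij}(a)|$$

for every derivative $\partial^\alpha$ of order $l\leqslant8$. The chain and product rules then give $|\partial^\alpha G_{ij}(a)|\leqslant CR^8|G_{ij}(a)|\leqslant Cs^{-8}$.

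*Expansion at this point.* Let $g(z)=B_a^{1/2}G(a+z)$, so that $\|g(z)\|_F^2=\operatorname{tr}P(a+z)B_a$. Let $g_l$ be the homogeneous part of degree $l$ of its Taylor series, and let $\nu_l=\max_{|z|\leqslant1}\|g_l(z)\|_F$. For $l\leqslant8$ and small $s$,

$$\nu_l\leqslant C(rs^{-16})^{1/2}\,r\,s^{-8}\leqslant\Gamma,\qquad\Gamma=s^{-17}.$$

By Eq. (8), the polynomial $\|g(z)\|_F^2-F(z)$ is $O(\eta)$ on a unit cube containing the origin. Its degree is bounded, so all its coefficients are $O(\eta)$. For $l\leqslant3$, its part of degree $2l$ gives

$$\nu_l^2\leqslant C\eta+2\Gamma\sum_{j<l}\nu_j .$$

By induction, $\nu_l\leqslant C\Gamma\eta^{2^{-l-1}}$ for $l\leqslant3$. The part of degree eight now gives

$$\max_{|z|\leqslant1}\big|F(z)-\|g_4(z)\|_F^2\big|\leqslant C\Gamma^2\eta^{1/16}\leqslant Cs^2 .$$

Thus $F$ is a limit of sums of squares of quartic forms. These form a closed cone, which is a contradiction. We may take $\gamma'=1/(4q)$. ∎

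### 3.4 Proof of Theorem 1

Take $F$, $m$ and $\omega$ from Proposition 2, and let $n_0=m+1$. Number the variables from zero, so that $x_0\geqslant x_1\geqslant\cdots$ implies all constraints in $E$. Fix $1>x_0^\circ>\dots>x_m^\circ>0$.

For $(t,y)$ in the range of Eq. (3), consider the point

$$x_0=x_0^\circ+wt/\omega,\qquad x_i=x_i^\circ+w(t/\omega+y_i)\quad(1\leqslant i\leqslant m),$$

with all other coordinates zero. It lies in $\mathcal X_E$ if $w=c_0/T$, for a small absolute constant $c_0>0$.

For $(a,b)$ in the range of Eq. (3), let

$$H_{a,b}(x)=w^{-8}F\Big(\big[x_i-x_i^\circ-(1+\omega b_i)(x_0-x_0^\circ)-wa_i\big]_{i=1}^m\Big).$$

This polynomial is non-negative and submodular, and $\|H_{a,b}\|_1\leqslant CT^8$. Its value at the point above is $F(y-a-tb)$.

With $T=(2C\varepsilon)^{-1/9}$, Proposition 1 therefore turns a formulation of size $r$ into matrices of order $r+1$ satisfying Eq. (3). Proposition 4 gives $r+1\geqslant T^{\gamma'}$, which proves the theorem. ∎

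**Linear programs.** For linear formulations, the theorem already holds for convex submodular quadratics in two variables. Take $m=1$, $\omega=1/2$ and $F(z)=z^2$. All matrices in Propositions 1 and 3 can then be taken diagonal, and we rescale $B_a$ by $s^{-4}$.

At the point $a$ chosen above, $|P_{ii}''(a)|\leqslant R^2P_{ii}(a)$ for all $i$, once the $P_{ii}$ are added to the list of polynomials. But $\operatorname{tr}P(a)B_a=O(\eta)$, while $\operatorname{tr}P''(a)B_a=2+O(\eta)$. This is impossible since $R^2\eta\to0$.

## 4 Low-degree Problems with Isotonic Constraints

With ordering constraints, the degree can be lowered, at the price of a slowly growing number of variables.

**Theorem 2.** *There are absolute constants $C,\gamma,\varepsilon_0>0$ with the following property. For $0<\varepsilon\leqslant\varepsilon_0$ and $n\geqslant C\log^2(1/\varepsilon)$, every formulation of accuracy $\varepsilon$ has size at least $\varepsilon^{-\gamma}$ in each of these cases:*

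*(a) separable polynomials of degree at most three, for a suitable graph whose directed paths have at most three edges;*

*(b) submodular quadratic polynomials, for the chain $x_1\geqslant\dots\geqslant x_n$.*

### 4.1 Review of lower bounds in discrete domains

The *psd rank* of a non-negative matrix is the smallest order of matrices $A_i,B_j\succcurlyeq0$ for which its entries are $\operatorname{tr}A_iB_j$. We use the following theorem of [9].

> Fix $0<\rho<1$. Index rows by the odd vertex sets $U$ of the complete graph on an even number $\nu$ of vertices, and columns by its perfect matchings $M$. The matrix with entries $|M\cap\delta(U)|-1+\rho$, where $\delta(U)$ is the edge cut of $U$, has psd rank $2^{\Omega(\nu)}$.

Let $\mathcal Q_N$ be the set of multilinear quadratic polynomials $q$ that are non-negative on $\{-1,1\}^N$ and satisfy $\|q\|_1\leqslant1$. The following consequence is derived in Appendix A.

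**Proposition 5.** *Suppose that positive semidefinite matrices of order $r$ satisfy $|\operatorname{tr}A(\sigma)B(q)-q(\sigma)|\leqslant2^{-N}$ for all $\sigma\in\{-1,1\}^N$ and $q\in\mathcal Q_N$. Then $r\geqslant2^{\Omega(N)}$.*

In both cases of Theorem 2, we construct feasible points $x^\sigma$ and costs $H_q$, for $q\in\mathcal Q_N$, in $O(N^2)$ variables, such that

$$H_q(x^\sigma)=q(\sigma)+4^{-N},\qquad\min_{\mathcal X_E}H_q\geqslant-2\cdot4^{-N},\qquad\|H_q\|_1\leqslant2^{C_1N},\tag{9}$$

for an absolute constant $C_1$.

This proves the theorem. Indeed, take the largest $N$ with $\varepsilon\leqslant2^{-(C_1+3)N}$, and set unused variables to zero. The error in Propositions 1 and 5 is then at most $3\cdot4^{-N}+2\cdot8^{-N}\leqslant2^{-N}$. The size is thus $2^{\Omega(N)}=\varepsilon^{-\Omega(1)}$.

### 4.2 Separable problems

A separable cost is an integral, over thresholds, of the weight of a level set. We choose weights for which $2^N$ level sets are successively optimal, as in Carstensen's parametric cuts [15]. The doubling of Boolean variables below is that of roof duality [16].

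**A parametric Boolean problem.** Let $a_j=4^{j-1}$, $t(\sigma)=\sum_ja_j\sigma_j$ and $s(\theta)=4^N(\theta-\frac12)$. For $\theta\in\mathbb R$ and $\sigma,\sigma'\in\{-1,1\}^N$, define

$$W=\big(s(\theta)-t(\sigma)\big)\big(s(\theta)-t(\sigma')\big)+\sum_ja_j^2(1-\sigma_j\sigma_j').$$

Let $Z=\{j:\sigma_j\ne\sigma_j'\}$. Since $\sum_{l<j}a_l\leqslant a_j/3$, the first term is at least

$$-\Big(\sum_{j\in Z}a_j\Big)^2\geqslant-\frac53\sum_{j\in Z}a_j^2.$$

The second term equals $2\sum_{j\in Z}a_j^2$. Hence $W\geqslant1/3$ if $\sigma\neq\sigma'$, while $W=(s(\theta)-t(\sigma))^2$ if $\sigma=\sigma'$.

Given $q\in\mathcal Q_N$, replace each product $\sigma_j\sigma_l$ having a positive coefficient by $\sigma_j\sigma_l'$, and call the result $\tilde q$. Since $|\tilde q|\leqslant1$, the function $W+\tilde q/3$ is non-negative everywhere.

In the $2N$ binary variables $u_j=(1+\sigma_j)/2$ and $u_{N+j}=(1-\sigma_j')/2$, it takes the form

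$$W+\tilde q/3=w_\top(\theta)+\sum_jw_j(\theta)u_j+\sum_{j<l}w_{jl}u_ju_l .$$

Here $w_\top$ is quadratic, the $w_j$ are affine, and the $w_{jl}$ are non-positive constants.

**The isotonic problem.** Take variables $x_\top,x_j,x_{jl},x_\bot$, with constraints

$$x_\top\geqslant x_j,\qquad x_j\geqslant x_{jl},\qquad x_l\geqslant x_{jl},\qquad x_{jl}\geqslant x_\bot .$$

Choose $w_\bot(\theta)$ so that the weights of all vertices sum to zero. With $\delta=8^{-N}$, define the separable cubic

$$H_q(x)=\frac3\delta\sum_{i}\int_0^{x_i}w_i(\theta)\,d\theta ,$$

where $i$ ranges over all vertices. Its norm is $2^{O(N)}$.

For every real vector $x$ satisfying the ordering constraints,

$$H_q(x)=\frac3\delta\int_{x_\bot}^{x_\top}\sum_{i:\,x_i>\theta}w_i(\theta)\,d\theta .$$

Put $u_j=1_{x_j>\theta}$. Then $1_{x_{jl}>\theta}\leqslant u_ju_l$, so the integrand is at least $W+\tilde q/3$. Hence $H_q(x)\geqslant0$.

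Given $\sigma$, let $u$ correspond to $\sigma'=\sigma$, and let $\theta_\sigma\in(\frac16,\frac56)$ solve $s(\theta_\sigma)=t(\sigma)$. Define $x^\sigma$ by

$$x_\bot=\theta_\sigma,\qquad x_{jl}=\theta_\sigma+\delta u_ju_l,\qquad x_j=\theta_\sigma+\delta u_j,\qquad x_\top=\theta_\sigma+\delta .$$

This point is feasible, and

$$H_q(x^\sigma)=\frac3\delta\int_0^\delta\big(16^Nv^2+q(\sigma)/3\big)\,dv=q(\sigma)+4^{-N}.$$

This gives Eq. (9) in case (a). ∎

### 4.3 Quadratic problems

We keep the graph $E$ above, and let $R=O(N^2)$ be its total number of vertices and edges.

**Removing the cubic terms.** The cubic part of $H_q$ is $\kappa(x_\top^3-x_\bot^3)$, with $\kappa=16^N/\delta$. Let $e=x_\top-x_\bot-\delta$, which vanishes at every $x^\sigma$, and let

$$G_q=H_q-\kappa e\,(x_\top^2+x_\top x_\bot+x_\bot^2)+\Lambda e^2 .$$

This polynomial is quadratic, and its only cross term is $(\kappa\delta-2\Lambda)x_\top x_\bot$. At ordered points with $|x|\leqslant R$, we have $G_q\geqslant-3\kappa R^2|e|+\Lambda e^2$. For a suitable $\Lambda=2^{O(N)}$, the function $G_q$ is thus submodular, and at least $-4^{-N}$ at these points.

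**Reducing to a chain.** For each edge $(i,j)$, add two variables $y_{ij}$ and $y'_{ij}$. Consider the submodular quadratic

$$G_q'=G_q(x)+\Lambda'\sum_{(i,j)\in E}\big[(y_{ij}-x_i)^2+(y_{ij}'-x_j)^2\big].$$

Suppose that $|x|\leqslant R$ and that $y_{ij}\geqslant y_{ij}'$ for all edges. Let $\zeta$ be the largest of the errors $|y_{ij}-x_i|$ and $|y'_{ij}-x_j|$. Each constraint in $E$ is then violated by at most $2\zeta$.

Replace each $x_i$ by the maximum of $x$ over $i$ and its descendants. This gives an ordered point within distance $6\zeta$ of $x$, whose norm is still at most $R$. Let $L=2^{O(N)}$ be a Lipschitz constant of $G_q$ on $\{|x|\leqslant R\}$. For $\Lambda'=9L^24^N$, we obtain

$$G_q'\geqslant-4^{-N}-6L\zeta+\Lambda'\zeta^2\geqslant-2\cdot4^{-N}.$$

Finally, label the vertices and edges by $0,\dots,R-1$. For each variable $v$ attached to the label $l$, use the new coordinate $(l+v)/R$. Order these coordinates by decreasing label, with $y_{ij}$ just before $y'_{ij}$.

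The resulting chain constraints in $[0,1]$ imply $|x|\leqslant R$ and $y_{ij}\geqslant y_{ij}'$. They hold at $x^\sigma$ extended by $y_{ij}=x_i^\sigma$ and $y'_{ij}=x_j^\sigma$. The change of coordinates preserves submodularity and multiplies norms by $O(R^2)$. This gives Eq. (9) in case (b), and completes the proof of Theorem 2. ∎

## 5 Conclusion

We have shown that grid formulations are optimal among all semidefinite formulations, up to the value of the exponent. This holds for submodular polynomials in fixed dimension, for non-convex isotonic regression with cubic losses, and for submodular quadratic programs under chain constraints. In fixed dimension, the obstruction is specific to formulations, since real algebraic methods solve the problem in time polynomial in $\log(1/\varepsilon)$ and the input length [17].

Three questions are not settled here: (a) our exponent $\gamma$ is very small and $n_0$ is large, and their best values are unknown; (b) we do not know the smallest degree for which Theorem 1 holds; (c) for quadratic costs *without* ordering constraints, we exclude linear formulations of size polynomial in $n$ and $\log(1/\varepsilon)$, but not semidefinite ones.

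## A Proof of Proposition 5

Let $\nu=2\lfloor N/3\rfloor$. Use part of $\sigma$ to encode binary vectors $u\in\{0,1\}^\nu$ and $v\in\{0,1\}^{\nu/2}$. For a perfect matching $M$, let

$$q_M=\sum_{\{i,j\}\in M}(u_i-u_j)^2-1+\Big(\sum_iu_i-1-2\sum_jv_j\Big)^2 .$$

If $\sum_iu_i$ is odd, the first sum is at least one. If it is even, the last square is at least one. Thus $q_M\geqslant0$, and its multilinear form in $\sigma$, divided by $CN^2$, belongs to $\mathcal Q_N$.

For each odd set $U$, take $u=1_U$ and choose $v$ so that the last square vanishes. Then $q_M=|M\cap\delta(U)|-1$. The matrix of these values has rank at most $N^2$. By assumption, it equals $X+Y$, where $X$ has psd rank at most $r$ and the entries of $Y$ are at most $\eta=CN^22^{-N}$ in absolute value. The rank $p$ of $Y$ is at most $r^2+N^2$.

If $p\eta>1/2$, then $r\geqslant2^{\Omega(N)}$ and we are done. Otherwise, choose $p$ rows of $Y$ spanning the largest volume, and call them $b_1,\dots,b_p$. By Cramer's rule, $Y_{UM}=\sum_la_l(U)b_l(M)$ with $|a_l(U)|\leqslant1$. Therefore

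$$Y_{UM}+\frac12=\sum_{l=1}^p\Big[(1+a_l(U))\,b_l(M)_++(1-a_l(U))\,(-b_l(M))_+\Big]+\Big(\frac12-\sum_{l=1}^p|b_l(M)|\Big).$$

The right-hand side is a sum of $2p+1$ non-negative matrices of rank at most one. The matrix with entries $|M\cap\delta(U)|-\frac12$ thus has psd rank at most $r+2(r^2+N^2)+1$. The theorem of [9], with $\rho=1/2$, gives $r\geqslant2^{\Omega(N)}$. ∎
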